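# WHICH KNOWN MOMENTS CAN BE USED? EXACT LOCAL MINIMAX BOUNDS FOR CONSTRAINED ESTIMATION OF PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* constrained estimation, Kullback-Leibler divergence, local asymptotic minimax, Hellinger ball, moment problem, Newton polytope.

## ABSTRACT

A sample is drawn from $P_0$, and $E_{P_0}T=a$ is known. We assume that $T$ has a finite, nonsingular covariance matrix under $P_0$, and impose no uniform integrability on the model. Sheehy (1988) gave an efficiency bound for regular estimators of $P_0$ over a Vapnik-Červonenkis class of sets. We find the local asymptotic minimax risk, for bounded losses, over Hellinger balls in the model of radius $cr_n$, where $\sqrt n\,r_n\to\infty$ and $c\downarrow0$. Possibly after passing to a subsequence, it is Sheehy's bound for an explicit subspace of the constraints. No constraint is lost if and only if $T$ is bounded.

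On fixed balls, a constraint function can be used exactly when its square is dominated by a constraint function. Thus only the first $\lfloor p/2\rfloor$ of $p$ known moments on the line can be used. For monomial constraints and $r_n=n^{-\gamma}$, a Newton polytope gives the answer. In that case, if $P_0$ has all moments, a single estimator attains the bound for all but finitely many $\gamma\in[0,1/2)$.

## §1 Introduction.

Sheehy (1988), building on Haberman (1984), studied the estimation of a probability measure $P_0$ on $\mathbb R^d$ from an i.i.d. sample $X_1,\dots,X_n$, when $P_0$ is known to lie in

$$\mathcal P_{T,a}=\{P:\ P|T|<\infty,\ PT=a\}.$$

Here $T:\mathbb R^d\to\mathbb R^b$ is Borel and $Pf=\int f\,dP$. The parameter is $\nu_{\mathcal C}(P)=(P(C))_{C\in\mathcal C}\in L_\infty(\mathcal C)$, for a class of sets $\mathcal C$. The *K-L estimator* minimizes the Kullback-Leibler divergence $K(Q,\mathbb P_n)$ over $Q\in\mathcal P_{T,a}$, where $\mathbb P_n$ is the empirical measure. Sheehy obtained its Gaussian limit, and a convolution theorem by which no regular estimator does better.

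Regularity concerns one smooth path through $P_0$ at a time. We ask how far the result can be strengthened to hold uniformly near $P_0$ in the same model. The obstacle is that a distant mass, too small to be measured from the sample, can account for part of a known moment. However, one constraint may limit the damage that such a mass does to another. We determine exactly which constraints survive.

**Example: Known Moments.** Let $d=1$, and suppose that the first $2m$ or $2m+1$ moments are known. On Hellinger balls of radius $cn^{-\gamma}$, with $0\le\gamma<1/2$ and $c\downarrow0$, the minimax risk is Sheehy's bound computed from the moments of order

$$j\le \frac{m}{1-\gamma}$$

alone. A known mean is of no use by itself. It becomes fully usable once the variance is known, though the variance does not. Of four known moments, two can be used if $\gamma<1/3$ and three if $\gamma\ge1/3$. If $P_0$ is standard normal and four moments are known, Sheehy's asymptotic variance for $P_0[-1,1]$ is about $0.060$. The variance in the minimax bound is about $0.100$ for every $\gamma$.

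It has been understood since Bahadur and Savage (1956) that uniform inference involving means needs control of the tails. Local minimax theory under moment constraints goes back to Koshevnik and Levit (1976) and Chamberlain (1987); see also Bickel, Klaassen, Ritov and Wellner (1993). That theory obtains the control from side conditions on moments, or from neighborhoods defined through moments. Kitamura, Otsu and Evdokimov (2013) use trimmed moment functions and Hellinger balls of radius $O(n^{-1/2})$, whose members need not satisfy the constraints. Graham and Rotnitzky (2026) find, for ill-posed inverse problems, that a tangent space can grow when all paths are admitted. A similar effect appears in section 2.

For linear functionals on convex models, Donoho and Liu (1991) and Juditsky and Nemirovski (2009) determine minimax risks up to constant factors. Here the rate is always $n^{-1/2}$, so the constant is the whole question. To our knowledge, neither the exact bounds below nor their dependence on the radius has been found before. We treat only the case in which the constraint is true and $a$ is known exactly.

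In section 2 we compute the tangent set of $\mathcal P_{T,a}$, which corrects Lemma 3 of Sheehy (1988). Section 3 gives the lower bound and an estimator attaining it, for general $T$ and general radii. In section 4 we identify the usable constraints and adapt to the radius. Proofs are in section 5, and the lemmas and quoted results that they use are in section 6.

**Assumptions and Notation.** Throughout, $P_0\in\mathcal P_{T,a}$, and $\mathrm{Var}_{P_0}T$ is finite and nonsingular. The class $\mathcal C$ is a pointwise separable Vapnik-Červonenkis (VC) class of Borel sets. The loss $w:[0,\infty)\to[0,\infty)$ is bounded, continuous and nondecreasing.

The space of *constraint functions* is $V=\mathrm{span}\{1,T_1,\dots,T_b\}$. It carries the $L_2(P_0)$ norm $\|\cdot\|$, and $\mathrm{sd}(\varphi)=\|\varphi-P_0\varphi\|$. Inequalities between functions are meant to hold at every point of $\mathbb R^d$. Put $V_+=\{g\in V:g\ge0\}$.

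For a subspace $S\subset V$ containing the constants, $\Pi_S$ is the orthogonal projection onto $S$ in $L_2(P_0)$. Let $Z_S$ be the tight, mean-zero Gaussian element of $L_\infty(\mathcal C)$ with covariance

$$P_0\big[(1_C-\Pi_S1_C)(1_D-\Pi_S1_D)\big],$$

and put $\rho(S)=E\,w(\|Z_S\|_\infty)$. The limit process in Sheehy's theorems is $Z_V$.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letter $M$ denotes constants that do not depend on $n$ and may change from line to line.

## §2. The Tangent Set of the Model.

**§2.1 Definitions.**

**Definition 1.** The tangent set $\mathcal T$ consists of those $h\in L_2(P_0)$ for which some path $\{P_t\}\subset\mathcal P_{T,a}$ satisfies

$$\int\Big[t^{-1}\big(\sqrt{dP_t}-\sqrt{dP_0}\big)-\tfrac12h\sqrt{dP_0}\Big]^2\to0\qquad\text{as }t\downarrow0 .$$

**§2.2 Statements of Results.**

**Theorem 1.** $\ \mathcal T=\{h\in L_2(P_0):\ P_0h=0,\ \ P_0(hg)\le0\text{ for all }g\in V_+\}$.

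**Corollary 1.**

(i) $\mathcal T=V^\perp$ if and only if $T$ is bounded.

(ii) The largest linear space contained in $\mathcal T$ is $(\mathrm{span}\,V_+)^\perp$.

**Remark.** Sheehy's Lemma 3 asserts that every linear space of tangents lies in $V^\perp$. By (ii), this is true exactly when $V_+$ spans $V$. It fails for a known mean on the line, where $\mathcal T$ contains all mean-zero functions in $L_2(P_0)$. The proof of that lemma substitutes a second path for the given one, and the substitute need not satisfy the constraint. Sheehy's efficiency results are unaffected if regularity is understood relative to the tangent space named in that lemma.

## §3. Local Minimax Bounds.

**§3.1 Definitions.** Let $B(r)=\{P\in\mathcal P_{T,a}:H(P,P_0)\le r\}$ and

$$R_n(r)=\inf_{\hat\nu_n}\ \sup_{P\in B(r)}E_P\,w\big(\sqrt n\,\|\hat\nu_n-\nu_{\mathcal C}(P)\|_\infty\big).$$

The infimum is over all estimators with measurable coordinates. Expectations are outer expectations where necessary. Fix radii $r_n\in(0,1]$ with $\sqrt n\,r_n\to\infty$. The choice $r_n\equiv1$ is allowed.

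**Definition 2.** For $0<r\le1$ put

$$G_r=\{g\in V_+:\ r^2P_0g+r\,\mathrm{sd}(g)\le1\},\qquad \kappa_r(x)=\sup_{g\in G_r}g(x),$$

and let

$$W_n=\sqrt{\kappa_{r_n}}+\kappa_{r_n}/\sqrt n .$$

The set $G_r$ is compact and contains the constant $r^{-2}$. So $\kappa_r$ is finite, Borel and at least $1$.

Informally, $1/\kappa_r(x)$ is the mass that a member of $B(r)$ can place at a distant point $x$. It is a localized analogue of the Christoffel function of the moment problem (Karlin and Studden (1966)). A mass $\mu$ can change by about $\min(\mu,\sqrt{\mu/n})$ without being noticed in $n$ observations. For $\mu=1/\kappa_{r_n}(x)$, such a change moves $\sqrt n\,P\varphi$ by about $|\varphi(x)|/W_n(x)$. This suggests the next definition.

**Definition 3.** A sequence $\{\varphi_n\}\subset V$ is *controlled* if $|\varphi_n|\le MW_n$ for some $M$ and all $n$. Let $S^-$ be the set of limits of convergent controlled sequences. Let $S^+$ be the linear span of all cluster points of controlled sequences. If $S^-=S^+$, we call this space the *usable space*.

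Both are subspaces containing the constants, and $S^-\subset S^+$. The definitions and results of this section also apply along any subsequence of sample sizes.

Every subsequence has a further subsequence along which the usable space exists. Indeed, choose one that maximizes $\dim S^-$. A cluster point outside $S^-$ would then give a subsequence of larger dimension.

**§3.2 Statements of Main Results.**

**Theorem 2.** For every $c>0$,

$$\liminf_{n\to\infty}R_n(cr_n)\ge\rho(S^+).$$

Each measure used in the proof is the sum of a measure with bounded $P_0$-density and finitely many atoms. So if $P_0$ satisfies Sheehy's exponential moment condition, the bound persists when that condition is imposed on every member of the model.

For the upper bound, let $U$ be a vector whose coordinates are an orthonormal basis of $\{\varphi\in S^-:P_0\varphi=0\}$. Choose $U_n\to U$ with controlled coordinates. Since $W_n\ge1$, we may center these so that $P_0U_n=0$. Let $Q_n$ minimize $K(Q,\mathbb P_n)$ subject to $QU_n=0$. Here and below, a K-L estimator is taken to be $\mathbb P_n$ when there is no minimizer.

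**Theorem 3.** Suppose $P_n\in\mathcal P_{T,a}$ and $H(P_n,P_0)=o(r_n)$. Then, under $P_n$,

$$\sqrt n\,\big(\nu_{\mathcal C}(Q_n)-\nu_{\mathcal C}(P_n)\big)\Rightarrow Z_{S^-}.$$

**Corollary 2.** If the usable space $S$ exists, then

$$\lim_{c\downarrow0}\liminf_{n\to\infty} R_n(cr_n)=\lim_{c\downarrow0}\limsup_{n\to\infty} R_n(cr_n)=\rho(S),$$

and $Q_n$ attains this value.

**Corollary 3.** If $T$ is bounded, the usable space is $V$. If $T$ is unbounded, then $S^+\neq V$. In that case there is a Borel set $C$ such that $\rho(S^+)>\rho(V)$ for $\mathcal C=\{C\}$ and every nonconstant $w$.

Thus, for unbounded $T$, no estimator of this probability attains Sheehy's bound uniformly over $B(cr_n)$, however slowly $\sqrt n\,r_n$ grows.

## §4. Identification of the Usable Constraints.

**§4.1 Fixed Neighborhoods.**

**Theorem 4.** Let $r_n\equiv1$. For every $T$ the usable space exists, and it equals

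$$S_0=\{\varphi\in V:\ \varphi^2\le g\ \text{ for some }g\in V\}.$$

The K-L estimator that imposes only the constraints in $S_0$ attains the bound of Corollary 2.

Neither $S_0$ nor this estimator depends on $P_0$.

**§4.2 Shrinking Neighborhoods and Monomial Constraints.** Let $A\subset\{0,1,2,\dots\}^d$ be a finite set containing $0$, and let the coordinates of $T$ be the monomials $x^\alpha$, $\alpha\in A\setminus\{0\}$. Let $A_e$ consist of the elements of $A$ whose coordinates are all even. Put

$$g_*(x)=\sum_{\beta\in A_e}x^\beta,\qquad N=\mathrm{conv}\,A_e,\qquad S(\gamma)=\mathrm{span}\{x^\alpha:\ \alpha\in A,\ 2(1-\gamma)\alpha\in N\}.$$

**Theorem 5.** Let $r_n=n^{-\gamma}$ with $0\le\gamma<1/2$. The usable space exists and equals $S(\gamma)$. The K-L estimator that imposes only the constraints in $S(\gamma)$ attains the bound of Corollary 2.

The example of section 1 is the case $N=[0,2m]$. For a bivariate example, suppose the mean of $x_1x_2$ is known. It is unusable for every $\gamma$ if the other known moments are those of $x_1^2$ and $x_2^2$. It is usable for every $\gamma$ if they are those of $x_1^4$ and $x_2^4$. At $\gamma=0$ the criterion involves the half Newton polytope, familiar from sums of squares (Reznick (1978)).

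**§4.3 Adaptation to the Radius.** We remain in the setting of §4.2. The space $S(\gamma)$ is nondecreasing and right-continuous in $\gamma$. Let $\gamma_1<\dots<\gamma_J$ be its jump points in $(0,1/2)$, and put $\gamma_0=0$ and $\epsilon=(1/2-\gamma_J)/2$.

The known mean of $g_*$ can be used to check how much mass lies far away. With $n_1=\lfloor n/\log n\rfloor$, let

$$\hat D_n=P_0g_*-\frac1{n_1}\sum_{i=1}^{n_1}g_*(X_i)\,1\{g_*(X_i)\le n^\epsilon\}.$$

Let $\hat\jmath$ be the largest $j\ge1$ with $\hat D_n\le n^{-\gamma_j}/\log n$, or $0$ if there is none. Let $\hat Q_n$ be the K-L estimator with constraints $S(\gamma_{\hat\jmath})$, computed from the other $n-n_1$ observations. It depends only on $A$, $a$ and the data.

**Theorem 6.** Suppose that $P_0$ has moments of all orders. For every $\gamma\in[0,1/2)\setminus\{\gamma_1,\dots,\gamma_J\}$,

$$\lim_{c\downarrow0}\limsup_{n\to\infty}\sup_{P\in B(cn^{-\gamma})}E_P\,w\big(\sqrt n\,\|\nu_{\mathcal C}(\hat Q_n)-\nu_{\mathcal C}(P)\|_\infty\big)=\rho(S(\gamma)).$$

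With four known moments on the line, $\hat Q_n$ always imposes the first two. It uses the fourth to decide whether to impose the third.

## §5 Proofs.

Let $V^*$ be the dual of $V$, with norm $\|\cdot\|_*$. Let $\mathcal M$ be the cone of finitely supported positive measures on $\mathbb R^d$. Finitely supported signed measures act on $V$ by integration, and so define elements of $V^*$.

No nonzero $\varphi\in V$ is orthogonal to all bounded functions. Hence every element of $V^*$ has the form $\varphi\mapsto P_0(\psi\varphi)$ with $\psi$ bounded. Choosing such functions for a basis of $V^*$ gives a linear map $y\mapsto\psi[y]$ with

$$P_0(\psi[y]\varphi)=y(\varphi)\quad(\varphi\in V),\qquad \sup|\psi[y]|\le M\|y\|_*. \tag{1}$$

Put $m_n(u)=\min(|u|^2,\sqrt n\,|u|)$. By considering the cases $\kappa_{r_n}\le n$ and $\kappa_{r_n}>n$ separately, one sees that

$$\{\varphi_n\}\text{ is controlled}\iff m_n(\varphi_n)\le M\kappa_{r_n}\text{ for some }M\text{ and all }n. \tag{2}$$

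### §5.1 Proofs of Results in Section 2.

**Proof of Theorem 1.** Let $h\in\mathcal T$ and write $\xi_t=\sqrt{dP_t}-\sqrt{dP_0}$. For $g\in V_+$,

$$0=(P_t-P_0)g=2\int g\,\xi_t\sqrt{dP_0}+\int g\,\xi_t^2 .$$

The last term is nonnegative. The preceding term, divided by $t$, tends to $P_0(hg)$, because $g\in L_2(P_0)$. So $P_0(hg)\le0$. For $g=1$ the last term is $O(t^2)$, which gives $P_0h=0$.

Conversely, let $h$ satisfy the two conditions, and put $y(\varphi)=-P_0(h\varphi)$. Then $y\ge0$ on $V_+$, which is the dual cone of $\mathcal M$. By the bipolar theorem there are $\mu_t\in\mathcal M$ with $\|\mu_t-y\|_*\le t^2$. Since $y(1)=0$, we have $\mu_t(1)\le t^2$.

Let $h_t=h1\{|h|\le t^{-1/2}\}$ and $e_t(\varphi)=P_0(h_t\varphi)+\mu_t(\varphi)$. Then $\|e_t\|_*\to0$. Define

$$k_t=h_t-\psi[e_t],\qquad P_t=(1+tk_t)P_0+t\mu_t .$$

By (1), $P_t\varphi=P_0\varphi$ for all $\varphi\in V$, and $t\sup|k_t|\to0$. So $P_t\in\mathcal P_{T,a}$ for small $t$. The term $t\mu_t$ changes $\sqrt{dP_t}$ by at most $t^{3/2}$ in $L_2$. Finally,

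$$t^{-1}\big(\sqrt{1+tk_t}-1\big)=\frac{k_t}{1+\sqrt{1+tk_t}}\to \frac h2\quad\text{in }L_2(P_0).\qquad\square$$

**Proof of Corollary 1.** Part (ii) follows by applying Theorem 1 to $h$ and $-h$.

If $T$ is bounded and $\varphi\in V$, then $\sup|\varphi|\pm\varphi\in V_+$, so $\mathcal T=V^\perp$. If $T$ is unbounded, take $x_i$ with $|T(x_i)|\to\infty$. A subsequence of $\delta_{x_i}/|T(x_i)|$ converges in $V^*$ to some $y\ne0$, with $y(1)=0$ and $y\ge0$ on $V_+$. The element of $V$ that represents $-y$ lies in $\mathcal T$ but not in $V^\perp$. $\square$

### §5.2 Proofs of Results in Section 3.

**Proof of Theorem 2.** Write $\kappa_n=\kappa_{r_n}$. Let $h_1,\dots,h_k$ be bounded orthonormal functions orthogonal to $S^+$. In particular $P_0h_j=0$. For $t\in\mathbb R^k$ put $h_t=\sum t_jh_j$.

A perturbation in the direction $h_t$ may violate the constraints. We repair the violation by a change that the sample cannot detect.

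*Step 1: representing the violation.* Let $y_j(\varphi)=P_0(h_j\varphi)$. Then

$$\sup\{y_j(\varphi):\ \varphi\in V,\ \|\varphi\|\le1,\ |\varphi|\le W_n\}\to0. \tag{a}$$

Otherwise compactness would give a cluster point $\varphi$ of a controlled sequence with $y_j(\varphi)>0$. This is impossible, as $h_j\perp S^+$.

Consider the set of all $e+\sigma\in V^*$ such that $e\in V^*$, $\sigma$ is a finitely supported signed measure, and $\|e\|_*+|\sigma|(W_n)\le1$. This set is a convex symmetric neighborhood of $0$. Its support function is

$$\varphi\mapsto\max\big(\|\varphi\|,\ \sup_x|\varphi(x)|/W_n(x)\big).$$

By (a) and the bipolar theorem, there are positive numbers $\varepsilon_n\to0$ and decompositions

$$y_j=e_{nj}+\sigma_{nj},\qquad \sum_{j}\big(\|e_{nj}\|_*+|\sigma_{nj}|(W_n)\big)\le\varepsilon_n^2 . \tag{b}$$

*Step 2: a new center.* Put

$$\mu_n=\varepsilon_n^{-1}\frac{W_n}{\kappa_n}\sum_j|\sigma_{nj}|\ \in\mathcal M .$$

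We have $W_n/\kappa_n\ge n^{-1/2}$ and $\kappa_n/W_n\le W_n$. Therefore (b) gives

$$\mu_n(\kappa_n)\le\varepsilon_n,\qquad n^{-1/2}|\sigma_{nj}|\le\varepsilon_n\mu_n,\qquad \int\Big(\frac{d\sigma_{nj}}{d\mu_n}\Big)^2d\mu_n\le\varepsilon_n^3 . \tag{c}$$

By Lemma 2 there is $\mu_n'\in\mathcal M$ with $\mu_n'\ge\mu_n$, $\mu_n'(1)=2\varepsilon_nr_n^2$ and $\|\mu_n'\|_*\le4\varepsilon_nr_n$. Define

$$P_n=(1-\psi[\mu_n'])P_0+\mu_n' .$$

By (1), for large $n$ we have $P_n\in\mathcal P_{T,a}$ and $P_n\ge\frac34P_0+\mu_n$. Moreover,

$$H(P_n,P_0)\le\sup|\psi[\mu_n']|+\mu_n'(1)^{1/2}=o(r_n). \tag{d}$$

*Step 3: the alternatives.* Fix $t$ and put

$$P'_{n,t}=P_n+n^{-1/2}h_tP_0,\qquad \tau_{n,t}=\sum_jt_j\big(\psi[e_{nj}]P_0+\sigma_{nj}\big),\qquad P_{n,t}=P'_{n,t}-n^{-1/2}\tau_{n,t}.$$

For large $n$, $P'_{n,t}$ is a probability measure with $P'_{n,t}\ge\frac12P_0+\mu_n$. By (1), (b) and (c), $P_{n,t}$ is then a positive measure. For $\varphi\in V$ we have $\tau_{n,t}(\varphi)=P_0(h_t\varphi)$. Hence $P_{n,t}\in\mathcal P_{T,a}$.

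The same bounds give

$$\int\Big(\frac{d\tau_{n,t}}{dP'_{n,t}}\Big)^2dP'_{n,t}=O(\varepsilon_n^3).$$

It follows that

$$nH^2(P_{n,t},P'_{n,t})\to0,\qquad \sqrt n\,\sup_C|P_{n,t}(C)-P'_{n,t}(C)|\to0 . \tag{e}$$

Also $H(P'_{n,t},P_n)=O(n^{-1/2})=o(r_n)$. With (d) and (e), this shows that $P_{n,t}\in B(cr_n)$ for large $n$.

By (e), the total variation distance between the $n$-fold products of $P_{n,t}$ and $P'_{n,t}$ tends to $0$. The loss $w$ is bounded and uniformly continuous. So the risks of any estimator sequence at $P_{n,t}$ and at $P'_{n,t}$ differ by $o(1)$.

*Step 4: the limit experiment.* Let $q_n=dP_0/dP_n$, so that $q_n\le2$ for large $n$. Then

$$dP'_{n,t}/dP_n=1+n^{-1/2}h_tq_n .$$

The functions $h_jq_n$ are uniformly bounded and have $P_n$-mean zero. By (d), $P_n|q_n-1|\to0$, so their covariance matrix tends to the identity. A Taylor expansion and Lindeberg's theorem show that the $n$-fold products of the $P'_{n,t}$ are locally asymptotically normal, with identity information.

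For $C_1,\dots,C_l\in\mathcal C$ we have $P'_{n,t}(C_i)=P_n(C_i)+n^{-1/2}P_0(h_t1_{C_i})$. Apply (F2) of section 6 to a sequence of estimators whose maximal risk is within $1/n$ of $R_n(cr_n)$. Together with Step 3, this gives

$$\liminf_nR_n(cr_n)\ge E\,w\big(\max_{i\le l}|\zeta_i|\big). \tag{f}$$

Here $\zeta$ is a mean-zero Gaussian vector whose covariance is the Gram matrix of the projections of the $1_{C_i}$ onto $F=\mathrm{span}\{h_1,\dots,h_k\}$.

Bounded functions are dense in $(S^+)^\perp$. To see this, let $f\perp S^+$, let $f'$ be a truncation of $f$, and put $y(\varphi)=P_0(f'\,\Pi_{S^+}\varphi)$. Then $f'-\psi[y]$ is bounded and orthogonal to $S^+$. It tends to $f$ as the truncation level grows.

We can therefore choose $F$ to contain functions arbitrarily close to each $1_{C_i}-\Pi_{S^+}1_{C_i}$. So (f) holds with $\zeta_i=Z_{S^+}(C_i)$. Now let the $C_i$ run through a countable $L_2(P_0)$-dense subclass of $\mathcal C$, and use monotone convergence. $\square$

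**Proof of Theorem 3.** Let $\xi_n=\sqrt{dP_n}-\sqrt{dP_0}$, and let $\Xi_n$ be the measure $\xi_n^2$. By (2) and Lemma 1,

$$\Xi_n\big(m_n(U_n)\big)\to0 . \tag{a}$$

The coordinates of $U_n$ converge in $V$, so $|U_n|\le M(1+|T|)$. Since $P_n\le2P_0+2\Xi_n$, it follows from (a) that

$$\delta_n=P_n\big[m_n(U_n)\,1\{|U_n|>n^{1/4}\}\big]\to0 .$$

Put $\eta_n=\max(n^{-1/4},\delta_n^{1/4})$ and $\tilde U_n=U_n1\{|U_n|\le\eta_n\sqrt n\}$. For large $n$, on the set where $|U_n|>\eta_n\sqrt n$ we have $m_n(U_n)\ge\eta_n\sqrt n\,|U_n|\ge\eta_n^2n$. Therefore

$$nP_n(\tilde U_n\ne U_n)\le\delta_n/\eta_n^2\to0,\qquad \sqrt n\,|P_n\tilde U_n|\le\delta_n/\eta_n\to0 .$$

The second bound uses $P_nU_n=0$.

Next, $|\tilde U_n|^2\le m_n(U_n)$, and $\tilde U_n\to U$ in $L_2(P_0)$. By (a),

$$\tilde U_n\sqrt{dP_n}-U\sqrt{dP_0}=\tilde U_n\xi_n+(\tilde U_n-U)\sqrt{dP_0}\to0\quad\text{in }L_2 . \tag{b}$$

Consequently $P_n\tilde U_n\tilde U_n'\to I$, and $P_n(1_C\tilde U_n)\to P_0(1_CU)$ uniformly in $C$. Lemma 3 now gives a Gaussian limit with covariance

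$$\mathrm{Cov}_{P_0}(1_C,1_D)-P_0(1_CU)'P_0(1_DU).$$

This is the covariance of $Z_{S^-}$. $\square$

**Proof of Corollary 2.** Theorem 2 gives the lower bound. Suppose that the limiting maximal risk of $Q_n$ exceeded $\rho(S)$. Then there would be $n_1<n_2<\cdots$ and $P_{n_i}\in B(r_{n_i}/i)$ at which the risk exceeds $\rho(S)$ by a fixed amount. This contradicts Theorem 3. $\square$

**Proof of Corollary 3.** If $T$ is bounded, every constant sequence in $V$ is controlled, because $W_n\ge1$.

Suppose $T$ is unbounded. After an affine change, assume $P_0T=0$ and $\mathrm{Var}_{P_0}T=I$. Then $\kappa_r\le r^{-2}+|T|/r$. Choose $x_i$ with $|T(x_i)|\to\infty$ and $T(x_i)/|T(x_i)|\to v$.

Let $\varphi_n=c_n+u_n'T$ be controlled. Divide the inequality $|\varphi_n(x_i)|\le MW_n(x_i)$ by $|T(x_i)|$, and let $i\to\infty$. This gives

$$|u_n'v|\le M/(\sqrt n\,r_n)\to0 .$$

So $S^+$ is orthogonal to $v'T$, and $S^+\ne V$.

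For $C=\{v'T>0\}$ we have $P_0(1_C\,v'T)>0$. Hence $\mathrm{Var}\,Z_{S^+}(C)>\mathrm{Var}\,Z_V(C)$. For standard normal $\zeta$ and nonconstant $w$, the function $s\mapsto Ew(s|\zeta|)$ is strictly increasing, which completes the proof. $\square$

### §5.3 Proofs of Results in Section 4.

**Proof of Theorem 4.** Suppose $\varphi^2\le g\in V$. A positive multiple of $g$ lies in $G_1$, so $\varphi^2\le M\kappa_1$. Thus the constant sequence $\varphi$ is controlled, and $S_0\subset S^-$.

Convergence in $V$ implies pointwise convergence, and $W_n\to\sqrt{\kappa_1}$ pointwise. So any cluster point $\varphi$ of a controlled sequence satisfies $\varphi^2\le M\kappa_1$. By Lemma 1(i), $\kappa_1$ is dominated by an element of $V$. Hence $\varphi\in S_0$.

The inequality $(\varphi+\chi)^2\le2\varphi^2+2\chi^2$ shows that $S_0$ is a linear space, so $S^+\subset S_0$. For the last assertion, take $U_n=U$ in Theorem 3. $\square$

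**Proof of Theorem 5.** We first show that, uniformly in $0<r\le1$,

$$g_*/(Mr)\le\kappa_r\le M(r^{-2}+g_*/r). \tag{a}$$

The left inequality holds because $g_*/(Mr)\in G_r$ for $M=P_0g_*+\mathrm{sd}(g_*)$.

For the right inequality, let $g\in G_r$. Its nonconstant coefficients are $O(\mathrm{sd}(g))=O(1/r)$, and its constant coefficient is $O(r^{-2})$. Since $g\ge0$, the value $g(x)$ is at most the sum of $g$ over the $2^d$ sign changes of $x$. Only monomials with exponents in $A_e$ survive in this sum. This proves (a).

Put $q=2(1-\gamma)\in(1,2]$. Suppose $q\alpha\in N$. The weighted arithmetic-geometric mean inequality gives $|x^\alpha|^q\le g_*(x)$. Therefore

$$m_n(x^\alpha)\le\big(|x^\alpha|^2\big)^{q-1}\big(\sqrt n\,|x^\alpha|\big)^{2-q}=n^\gamma|x^\alpha|^q\le M\kappa_{r_n}.$$

By (2), every constant sequence in $S(\gamma)$ is controlled. So $S(\gamma)\subset S^-$.

Now let $\varphi_n=\sum_{\beta\in A}c_{n\beta}x^\beta$ be controlled. We have $W_n\le\sqrt n+2\kappa_{r_n}/\sqrt n$ and $r_n^{-2}\le n$. So (a) gives

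$$|\varphi_n|\le M\big(\sqrt n+n^{\gamma-1/2}g_*\big). \tag{b}$$

Let $\alpha\in A$ with $q\alpha\notin N$. By separation, some $v\in\mathbb R^d$ has $q\,v'\alpha>\max_{\beta\in N}v'\beta\ge0$. After rescaling $v$, we may assume

$$v'\alpha>1/2,\qquad \max_{\beta\in N}v'\beta<q/2=1-\gamma .$$

Take $x=(n^{v_1}z_1,\dots,n^{v_d}z_d)$ with $z\in[1,2]^d$. Then $g_*(x)\le Mn^{1-\gamma}$, and (b) yields

$$\sup_{z\in[1,2]^d}\Big|\sum_{\beta\in A}c_{n\beta}\,n^{v'\beta}z^\beta\Big|\le M\sqrt n .$$

All norms on the span of the $z^\beta$, $\beta\in A$, are equivalent. Hence $|c_{n\alpha}|\le Mn^{1/2-v'\alpha}\to0$. It follows that $S^+\subset S(\gamma)$. Again we may take $U_n=U$ in Theorem 3. $\square$

**Proof of Theorem 6.** The lower bound follows from Theorems 2 and 5. As in the proof of Corollary 2, it suffices to bound the upper limit of the risk along a sequence $P_n\in\mathcal P_{T,a}$ with $H(P_n,P_0)=o(n^{-\gamma})$. We may pass to subsequences, so assume that $\Pr(\hat\jmath=j)\to\pi_j$ for each $j$.

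The index $\hat\jmath$ is independent of the last $n-n_1$ observations. So it suffices to show, for each $j$ with $\pi_j>0$, that the K-L estimator with constraints $S(\gamma_j)$ has limiting risk at most $\rho(S(\gamma))$.

*Step 1: the selected index.* Let $D_n=P_n(g_*1\{g_*>n^\epsilon\})$. Since $P_ng_*=P_0g_*$, the statistic $\hat D_n$ has mean $D_n$. Its variance is at most $n^{2\epsilon}/n_1$. By the choice of $\epsilon$,

$$\hat D_n-D_n=o_P(n^{-\gamma_J}/\log n). \tag{a}$$

The inequality $P_n\le2P_0+2\Xi_n$, Lemma 1(ii) and the moment assumption give $D_n=O(n^{-\gamma})$. Thus $\Pr(\hat\jmath\ge i)\to1$ whenever $\gamma_i<\gamma$. Since $\gamma$ is not a jump point, $\pi_j>0$ implies $S(\gamma)\subset S(\gamma_j)$.

If $j=0$, then $S(\gamma)=S(0)$, and Theorem 3 with $r_n\equiv1$ gives the claim. If $j\ge1$, then $\pi_j>0$ and (a) imply that, for large $n$,

$$D_n\le2n^{-\gamma_j}/\log n . \tag{b}$$

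*Step 2: the limit law for $j\ge1$.* Let $Y$ be the vector of nonconstant monomials in $S(\gamma_j)$, centered at their known means. With $q=2(1-\gamma_j)\in(1,2)$, we have $|Y|^q\le Mg_*$. Put

$$s_n=\sqrt n\,(\log n)^{-1/4},\qquad Y_n=Y1\{|Y|\le s_n\}.$$

For large $n$, $|Y|>s_n$ implies $g_*>n^\epsilon$. By Markov's inequality and (b),

$$nP_n(Y_n\ne Y)+\sqrt n\,|P_nY_n|\le Mn\,s_n^{-q}D_n\le M(\log n)^{-1/2}.$$

Let $\Sigma_n=P_nY_nY_n'$. For fixed $L$ and large $n$, it dominates $P_n(YY'1\{|Y|\le L\})$. This matrix converges to a nonsingular limit if $L$ is large. So $\Sigma_n^{-1/2}$ is bounded, and we may assume that it converges.

The moments $P_n|Y|^q\le MP_0g_*$ are bounded, and $P_n\to P_0$ in total variation. Hence $P_n(1_CY_n)\to P_0(1_CY)$ uniformly in $C$. Lemma 3 therefore applies with $U_n=\Sigma_n^{-1/2}Y$ and $\tilde U_n=\Sigma_n^{-1/2}Y_n$. Call the Gaussian limit $Z$.

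*Step 3: comparison of covariances.* Let $f=\sum_i\lambda_i1_{C_i}$ be a finite sum. Since $S(\gamma)\subset S(\gamma_j)$, the function $\varphi=\Pi_{S(\gamma)}f-P_0f$ equals $v'Y$ for some vector $v$.

For large $n$ we have $|v'Y_n|\le\sqrt n$, and so $(v'Y_n)^2\le m_n(\varphi)\le M\kappa_{n^{-\gamma}}$. As in (b) of the proof of Theorem 3, Lemma 1 then gives $v'\Sigma_nv\to\|\varphi\|^2$. Consequently

$$P_n(fY_n)'\,\Sigma_n^{-1}P_n(fY_n)\ \ge\ 2v'P_n(fY_n)-v'\Sigma_nv\ \to\ \|\varphi\|^2 .$$

By the covariance formula in Lemma 3,

$$\mathrm{Var}\sum_i\lambda_iZ(C_i)\le\mathrm{Var}_{P_0}f-\|\varphi\|^2=\mathrm{Var}\sum_i\lambda_iZ_{S(\gamma)}(C_i).$$

Apply (F3) to finite subclasses, and use separability of the two tight limits. This gives $Ew(\|Z\|_\infty)\le\rho(S(\gamma))$. $\square$

## §6 Technicalities.

We quote three standard results. Write $\mathbb G_n=\sqrt n(\mathbb P_n-P_n)$ for the empirical process of a sample from $P_n$.

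**(F1)** Let $\mathcal C$ be a pointwise separable VC class. If $P_n\to P_0$ in total variation, then $(\mathbb G_n1_C)_{C\in\mathcal C}$ converges weakly in $L_\infty(\mathcal C)$ to the tight $P_0$-Brownian bridge. Also, $E\sup_C|\mathbb G_n(1_Cf)|\le M(P_nf^2)^{1/2}$, with $M$ depending only on $\mathcal C$. See van der Vaart and Wellner (1996), section 2.8 and Theorem 2.14.1.

**(F2)** (Hájek, Le Cam.) Consider experiments indexed by $t\in\mathbb R^k$. Suppose that under $t=0$ the log likelihood ratios are $t'\Delta_n-|t|^2/2+o_P(1)$, where $\Delta_n\Rightarrow\Delta\sim N(0,I)$. Let $\vartheta_n(t)=\vartheta_n(0)+n^{-1/2}Lt$ for a fixed matrix $L$. Then any estimators $\hat\vartheta_n$ satisfy

$$\sup_{\mathcal I\text{ finite}}\ \liminf_n\ \max_{t\in \mathcal I}E_t\,w\big(\sqrt n\,|\hat\vartheta_n-\vartheta_n(t)|_\infty\big)\ge E\,w(|L\Delta|_\infty).$$

See van der Vaart and Wellner (1996), Theorem 3.11.5.

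**(F3)** (Anderson (1955).) Let $\zeta$ and $\tilde\zeta$ be mean-zero Gaussian vectors with $\mathrm{Var}\,\tilde\zeta-\mathrm{Var}\,\zeta$ nonnegative definite. Then $Ew(|\zeta|_\infty)\le Ew(|\tilde\zeta|_\infty)$.

The next two lemmas make precise the interpretation of $1/\kappa_r$ given in §3.1. Lemma 1(i) uses Auerbach's maximal determinant argument. Lemma 2 uses the classical duality between moment sequences and nonnegative functions (Karlin and Studden (1966)).

**Lemma 1.** Let $P\in\mathcal P_{T,a}$, $H=H(P,P_0)$ and $\Xi=(\sqrt{dP}-\sqrt{dP_0})^2$.

(i) There are $g_1,\dots,g_l\in G_r$, with $l\le b+1$, such that $\kappa_r\le g_1+\dots+g_l$.

(ii) For $g\in V_+$, $\ \Xi(g)\le2H\,\mathrm{sd}(g)+H^2P_0g$.

(iii) If $H\le cr$ with $c\le1$, then $\Xi(\kappa_r)\le2(b+1)c$.

**Proof.** (i) Among the bases of $\mathrm{span}\,G_r$ drawn from the compact set $G_r$, choose $g_1,\dots,g_l$ with the largest absolute determinant. By Cramer's rule, every $g\in G_r$ equals $\sum c_ig_i$ with $|c_i|\le1$. The $g_i$ are nonnegative, so $g\le\sum g_i$.

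(ii) Let $\xi=\sqrt{dP}-\sqrt{dP_0}$. The identity $(P-P_0)g=0$ reads $\Xi(g)=-2\int g\,\xi\sqrt{dP_0}$. For $g=1$ it gives $H^2=-2\int\xi\sqrt{dP_0}$. Therefore

$$\Xi(g)=-2\int(g-P_0g)\,\xi\sqrt{dP_0}+H^2P_0g .$$

Now apply the Cauchy-Schwarz inequality.

(iii) By (ii), $\Xi(g)\le2c$ for every $g\in G_r$. Combine this with (i). $\square$

**Lemma 2.** Let $\varepsilon>0$, and let $\mu\in\mathcal M$ satisfy $\mu(\kappa_r)\le\varepsilon$. Then there is $\mu'\in\mathcal M$ with $\mu'\ge\mu$, $\mu'(1)=2\varepsilon r^2$ and $\|\mu'\|_*\le4\varepsilon r$.

**Proof.** Put $p(g)=r^2P_0g+r\,\mathrm{sd}(g)$. For nonzero $g\in V_+$ we have $p(g)>0$ and $g\le p(g)\kappa_r$. So $\mu(g)\le\varepsilon p(g)$. Let

$$\mathcal E=\{y\in V^*:\ y(1)=2\varepsilon r^2,\ \ |y(\varphi)|\le2\varepsilon r\|\varphi\|\text{ whenever }P_0\varphi=0\}.$$

This convex set has support function $2\varepsilon p$, and its elements have norm at most $4\varepsilon r$. It suffices to show that it meets $\mu+\mathcal M$ in $V^*$.

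If it does not, the two convex sets can be separated. That is, some nonzero $g\in V$ satisfies

$$\mu(g)+\lambda(g)\ge2\varepsilon p(g)\qquad\text{for all }\lambda\in\mathcal M .$$

Taking large point masses for $\lambda$ shows that $g\in V_+$. Taking $\lambda=0$ then contradicts $\mu(g)\le\varepsilon p(g)$. $\square$

The last lemma is a triangular-array version of Sheehy's Theorem 2′. Its proof follows the usual argument for empirical likelihood (Owen (2001)). The lemma and its proof are unchanged if the sample size is $n(1+o(1))$.

**Lemma 3.** Let $P_n\to P_0$ in total variation. Let $U_n,\tilde U_n:\mathbb R^d\to\mathbb R^s$ be Borel functions such that

$$\sup|\tilde U_n|=o(\sqrt n),\qquad nP_n(\tilde U_n\neq U_n)\to0,\qquad \sqrt n\,P_n\tilde U_n\to0,\qquad P_n\tilde U_n\tilde U_n'\to I .$$

Suppose also that $P_n(1_C\tilde U_n)\to\beta(C)$ uniformly over $\mathcal C$. Then, with probability tending to one, a unique $Q_n$ minimizes $K(Q,\mathbb P_n)$ subject to $QU_n=0$. Moreover, $\sqrt n(Q_n-P_n)$ converges weakly in $L_\infty(\mathcal C)$ to a tight, mean-zero Gaussian process with covariance

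$$\mathrm{Cov}_{P_0}(1_C,1_D)-\beta(C)'\beta(D).$$

**Proof.** With probability tending to one, $U_n$ and $\tilde U_n$ agree on the sample. So we may work with $\tilde U_n$. We have

$$\Delta_n:=\sqrt n\,\mathbb P_n\tilde U_n=\mathbb G_n\tilde U_n+o(1)=O_P(1).$$

Each entry of $\mathbb P_n\tilde U_n\tilde U_n'$ has variance at most $n^{-1}\sup|\tilde U_n|^2\,P_n|\tilde U_n|^2\to0$. So this matrix tends to $I$ in probability.

Let $\Lambda_n(\theta)=\mathbb P_n\exp(\theta'\tilde U_n)$. Since $\sup|\tilde U_n|=o(\sqrt n)$,

$$n\big[\Lambda_n(z/\sqrt n)-1\big]=z'\Delta_n+|z|^2/2+o_P(1),$$

uniformly on bounded sets of $z$. By convexity, with probability tending to one $\Lambda_n$ has a minimizer $\theta_n$, and $\sqrt n\,\theta_n=-\Delta_n+o_P(1)$.

Let $Q_n$ have $\mathbb P_n$-density $\exp(\theta_n'\tilde U_n)/\Lambda_n(\theta_n)$. It satisfies the constraint, because $\nabla\Lambda_n(\theta_n)=0$. Any $Q\ll\mathbb P_n$ satisfying the constraint has

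$$K(Q,\mathbb P_n)=K(Q,Q_n)-\log\Lambda_n(\theta_n).$$

So $Q_n$ is the unique minimizer.

Expanding the exponential gives, uniformly in $C$,

$$Q_n(C)=\mathbb P_n(C)+\theta_n'\,\mathbb P_n(1_C\tilde U_n)+O_P(1/n).$$

By the inequality in (F1), $\mathbb P_n(1_C\tilde U_n)\to\beta(C)$ uniformly in probability. Hence, uniformly in $C$,

$$\sqrt n\,(Q_n-P_n)(C)=\mathbb G_n1_C-\beta(C)'\mathbb G_n\tilde U_n+o_P(1).$$

By (F1) and Lindeberg's theorem, the pair $\big((\mathbb G_n1_C)_C,\ \mathbb G_n\tilde U_n\big)$ converges weakly to a jointly Gaussian pair. Its components are the $P_0$-Brownian bridge and a standard normal vector, with cross-covariance $\beta(C)$. The function $\beta$ is bounded, so the result follows from the continuous mapping theorem. $\square$
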